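\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Dimension-Free Fundamental Lemma and Off-Policy Stabilizing $\mathcal Q$-Learning for Discrete-Time Linear Systems with Bounded Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-policy methods for linear quadratic control rely on data of full rank, so the required order of persistent excitation grows with the number $n$ of states. This paper removes the dependence on $n$ for stabilizable systems with $m$ inputs whose optimal $\mathcal Q$-function is at most a known multiple $\kappa$ of the stage cost. First, it is shown that one record approximately spans every trajectory from rest if its input is exciting of order $\tilde O(m\kappa^2)$ and its disturbance is inverse-polynomially small relative to the excitation. The hidden logarithms involve the accuracy, the initial state and the conditioning of the input, but not $n$. Then, a $\mathcal Q$-learning algorithm with a damping matrix computes a stabilizing gain from this record, starting from the zero gain. Its excess cost at a reachable state is a prescribed fraction of the cost of reaching that state and returning. Under bounded white probing, disturbances of any bounded power that are independent of the probing are tolerated, and the fraction is $\tilde O(1/N)$ for $N$ samples, uniformly in $n$. Finally, for $m\ge2$ and $\kappa$ large relative to $\log^2 m$, the order $m\kappa^2$ is shown to be optimal, up to logarithms, among methods that tolerate inverse-polynomial disturbances.
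\end{abstract}

\section{Introduction}
\subsection{Background}
Policy iteration (PI) solves the linear quadratic regulator problem by alternating a Lyapunov equation with a greedy update \cite{hewer}. Its off-policy versions need no model and run entirely on one recorded trajectory \cite{lopez}. They traditionally have two prerequisites: a stabilizing initial gain and data of full rank.

The first prerequisite can be removed by damping the system and then releasing the damping step by step \cite{lamperski,perdomo,chen}. Li and Dong \cite{li} gave explicit damping coefficients for discrete-time systems. Their algorithms probe the unstable plant once, and they use that batch both to stabilize and to optimize.

\subsection{Motivation}
The second prerequisite remains. With $n$ states and $m$ inputs, the rank condition in \cite{li} takes at least $(n+m)(n+m+1)/2$ samples, and the growth with system size is noted in \cite[Remark 9]{li}. The method in \cite{lopez} takes an input that is persistently exciting of order $n+1$. In both cases the data determine the system matrices, so nothing is saved over identification.

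This raises a basic question. \emph{How rich must a given record be if the aim is to control the plant and not to identify it?} The construction in \cite{li} suggests an approach. A scalar damping coefficient acts equally on all directions, so the damped system can be evaluated only if every direction has been observed. A damping \emph{matrix} can stay at zero wherever there are no data. What must be proved is that the directions which matter are always observed.

\subsection{Related Work}
The fundamental lemma of Willems {\it et al.} \cite{willems} gives full rank from excitation of order $n+1$. This order is necessary for full rank on all controllable systems \cite{universal}. Yu {\it et al.} \cite{yu} replaced $n$ by the degree of the minimal polynomial, which is generically $n$. The quantitative lemma in \cite{coulson} also needs an order greater than $n$.

Stabilization may need less than identification, but without prior knowledge the recorded states must span $\mathbb R^n$ \cite{informativity}; see \cite{peregudin} for minimal experiments. If the plant is only known to be stabilizable, they must still span its reachable subspace \cite[Theorem 10]{shakouri}. Correspondingly, the sample count in \cite{werner} is governed by the McMillan degree.

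The closest results learn only the unstable modes. Hu {\it et al.} \cite{hu} and Zhang {\it et al.} \cite{zhang24} obtain logarithmic dependence on $n$ through adaptive experiments, assuming diagonalizability and conditions on the eigenvalue moduli. The bound in \cite{zhang25} is free of $n$ and allows partial observation. It uses repeated rollouts from rest, no process noise, a spectral gap around the unit circle and a small-gain condition on the stable part. The dimension-free regret bounds in \cite{dimfree} start from a stabilizing controller. A single unstable trajectory has a further difficulty: least squares can be inconsistent when an unstable eigenvalue has several eigenvectors \cite{phillips,sarkar}.

Several known ideas are used below. Penalizing unobserved directions is the pessimism principle of offline reinforcement learning \cite{jin}. The penalty has the form of the slack and ridge terms of data-enabled predictive control \cite{deepc}, and an auxiliary input appears in the extended regulator of \cite{abeille}. Regression on the inputs is an instrumental-variable device, and its robustness to oblivious noise is used in \cite{simchowitz}. Log-determinant potentials \cite{abbasi} and the quadratic dependence of excess cost on gain error \cite{mania} are standard in adaptive control.

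\subsection{Contribution}
Suppose that the optimal $\mathcal Q$-function is at most $\kappa$ times the stage cost. Let $\tau\le\kappa$ be an achievable closed-loop time constant (Assumption \ref{A2}); the choice $\tau=\kappa$ is always valid. Both numbers are known. No further assumption is made on the spectrum or on controllability.
\begin{enumerate}
\item Excitation of order $\tilde O(m\tau^2)$ makes one record approximately span all trajectories from rest (Theorem \ref{T1}). The behavior policy is arbitrary. The disturbance may be adversarial, provided that it is inverse-polynomially small relative to the excitation.
\item From such a record, PI with a damping matrix returns a gain that stabilizes the whole system. The gain is nearly optimal at states that can be reached at moderate cost (Theorems \ref{T2} and \ref{T3}).
\item Under bounded white probing, the disturbance need not be small if it is independent of the probing. One open-loop trajectory, whose length depends on the disturbance power but not on $n$, gives the same guarantees (Theorem \ref{T4}).
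\item For $m\ge2$ and $\tau\ge C\log^2(m\kappa)$, the order $m\tau^2$ is optimal up to logarithmic factors for methods that tolerate inverse-polynomial disturbances (Theorem \ref{T5}).
\end{enumerate}
Only the order of excitation is shown to be sharp. The constants and the exponents in the disturbance bounds are not optimized.

\subsection{Organization}
Section \ref{S2} states the problem. Section \ref{S3} proves the dimension-free lemma. Section \ref{S4} designs and analyzes the algorithm. Section \ref{S5} gives the lower bound, Section \ref{S6} an example, and Section \ref{S7} concludes.

\subsection{Notation}
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_P^2=x^TPx$. For a sequence, $\|u\|_2^2=\sum_k\|u(k)\|^2$. The spectral radius is $\rho(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and $[X;Y]$ denotes vertical stacking. Logarithms are natural. $\tilde O$ hides powers of logarithms of the problem parameters, none of which is $n$.

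\section{Formulation and Preliminaries}\label{S2}
\subsection{System and Problem Description}
A record $x(0),\dots,x(N)$, $u(0),\dots,u(N-1)$ is taken from
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $A$, $B$, $w$ are unknown. A measurement error $e$ is included by adding $e(k+1)-Ae(k)$ to $w(k)$. Write
\[
z=[x;u],\ \ \Theta=[A\ B],\ \ E=[0;I_m],\ \ S_K=[I_n;-K].
\]
Positive definite weights are absorbed into the coordinates, so the stage cost is $\|z\|^2$. Let $J_K(x)=\sum_{k\ge0}\|z(k)\|^2$ be the cost of $u=-Kx$ from the state $x$ with $w=0$.

For a stabilizable pair, the optimal cost is $J^*(x)=x^TP^*x=\min_u z^TH^*z$, where
\[
H^*=I+\Theta^TP^*\Theta,\qquad K^*=(H^*_{uu})^{-1}H^*_{ux}.
\]
Put $A_*=A-BK^*$ and $S_*=S_{K^*}$.

\begin{assumption}\label{A1}
$(A,B)$ is stabilizable and $H^*\preceq\kappa I$ for a known $\kappa\ge2$.
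\end{assumption}

This gives $I\preceq S_*^TS_*\preceq P^*\preceq\kappa I$, $\Theta^TP^*\Theta\preceq\kappa I$ and $A_*^TP^*A_*\preceq P^*-I\preceq(1-1/\kappa)P^*$.

\begin{assumption}\label{A2}
For a known $\tau\in[2,\kappa]$, there are unknown matrices $K_0$, $P_0$ with $S_{K_0}^TS_{K_0}\preceq P_0\preceq\kappa I$, $B^TP_0B\preceq\kappa I$ and
\[
(A-BK_0)^TP_0(A-BK_0)\preceq(1-1/\tau)P_0 .
\]
\end{assumption}

\begin{remark}\label{R1}
Assumption \ref{A1} implies Assumption \ref{A2} with $\tau=\kappa$, $K_0=K^*$ and $P_0=P^*$. The second assumption only sharpens the bounds for plants that can be stabilized quickly. Some quantitative prior is unavoidable in view of \cite[Theorem 10]{shakouri}.
\end{remark}

A \emph{trajectory from rest} is a solution of \eqref{sys} with $x(0)=0$ and $w=0$. Let $J^-(x)$ be the infimum of $\sum_{k<t}\|z(k)\|^2$ over all $t$ and all trajectories from rest with $x(t)=x$. It is infinite if $x$ is unreachable.

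{\it Objective:} From one record whose richness does not depend on $n$, compute $K$ such that $\rho(A-BK)<1$ and $J_K-J^*$ is a small fraction of the round-trip cost $J^-+J^*$.

\begin{remark}
The term $J^-$ cannot be dropped. The plants $x_1(k+1)=u(k)\pm x_2(k)$, $x_2(k+1)=0$ give identical records when $x_2(0)=0$. At $x=[0;1]$ both have $J^*=3/2$, while any gain costs at least $2$ on one of them.
\end{remark}

\subsection{Persistence of Excitation}
For $L\le N$, let $U\in\mathbb R^{mL\times(N-L+1)}$ have columns $[u(k);\dots;u(k+L-1)]$, $0\le k\le N-L$. The input is persistently exciting of order $L$ if $U$ has full row rank. The rank form of the fundamental lemma is as follows.

\begin{lemma}\label{L1}\cite{willems}
If $(A,B)$ is controllable, $w=0$ and $u$ is persistently exciting of order $n+1$, then the vectors $z(k)$ span $\mathbb R^{n+m}$.
\end{lemma}

A quantitative version of its hypothesis is needed. Let $s^2$ be the smallest eigenvalue of $UU^T$.

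\begin{definition}
The record is \emph{$(L,\chi,\nu)$-exciting} if $s>0$,
\[
\|x(0)\|^2+\|u\|_2^2\le\chi^2s^2\quad\text{and}\quad\|w\|_2\le\nu s .
\]
\end{definition}

Here $\chi$ is a condition number that can be checked from the record, and $\nu$ is a noise-to-signal ratio. No bound is placed on the states after time zero.

\section{Dimension-Free Fundamental Lemma}\label{S3}
\subsection{Compress the Data}
Let $Z_t=[z(t),\dots,z(t+N-L)]$, and define $X_t$ and $W_t$ from $x$ and $w$ in the same way. Regressing them on the input windows gives
\begin{equation}\label{data}
\begin{aligned}
\Xi_z&=[Z_0U^\dagger,\dots,Z_{L-1}U^\dagger],\\
\Xi_x&=[X_1U^\dagger,\dots,X_LU^\dagger],\\
\Xi_w&=[W_0U^\dagger,\dots,W_{L-1}U^\dagger].
\end{aligned}
\end{equation}
The first two matrices are known, and $\Xi_x=\Theta\Xi_z+\Xi_w$. For $\lambda>0$, define
\begin{equation}\label{res}
\begin{aligned}
\varrho(z,g)^2&=\|z-\Xi_zg\|^2+\lambda^2\|g\|^2,\\
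\Pi&=\lambda^2(\lambda^2I+\Xi_z\Xi_z^T)^{-1}\preceq I .
\end{aligned}
\end{equation}
Then $\min_g\varrho(z,g)=\|z\|_\Pi$ measures the distance from $z$ to the data.

\begin{definition}
The data are a \emph{$(\lambda,\epsilon)$-cover} if $\|\Xi_w\|\le\lambda$ and every square-summable trajectory from rest satisfies
\begin{equation}\label{cover}
\sum_{k\ge0}\|z(k)\|_\Pi^2\le\epsilon^2\|z\|_2^2 .
\end{equation}
\end{definition}

Given $\lambda\in(0,1/2]$ and $\chi\ge1$, choose the parameters
\begin{equation}\label{par}
\begin{gathered}
\delta=\frac{\lambda}{5\tau},\qquad \ell=\log\frac{5\kappa\chi}{\lambda},\qquad L\ge320\,m\tau^2\ell^2,\\
\epsilon=14\kappa\tau^{3/2}\lambda\log^{1/2}(1/\delta).
\end{gathered}
\end{equation}
Note that $\ell\ge\log(1/\delta)\ge\log20$.

The analysis uses $\tilde x=P_0^{1/2}x$, $\tilde w=P_0^{1/2}w$ and $v=u+K_0x$. A tilde on $X_t$, $W_t$ or $\Xi_w$ likewise means multiplication by $P_0^{1/2}$. By Assumption \ref{A2}, system \eqref{sys} becomes
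\begin{equation}\label{tilde}
\begin{gathered}
\tilde x(k+1)=\tilde A\tilde x(k)+\tilde Bv(k)+\tilde w(k),\\
v=u+\tilde K\tilde x,\qquad z=\tilde C\tilde x+Ev,
\end{gathered}
\end{equation}
where $\|\tilde A\|\le r:=\sqrt{1-1/\tau}$, $\|\tilde B\|\le\sqrt\kappa$ and $\|\tilde K\|,\|\tilde C\|\le1$. Moreover, $1/(1-r)\le2\tau$.

\subsection{Bound the Effective Rank of a Record}
An unstable record can be exponentially large. The next lemma shows that it is large in only a few directions.

\begin{lemma}\label{L2}
Let Assumption \ref{A2} hold, let $\theta>0$ satisfy $\theta^2\ge8\tau\kappa\|w\|_2^2$, and put
\[
d=16m\tau\log\Big[12\tau\kappa\Big(1+\frac{\|x(0)\|^2+\|u\|_2^2}{\theta^2}\Big)\Big].
\]
Then $\tilde X_0=X'+X''$ with $\operatorname{rank}X'\le d$, $\|X''\|\le\theta$ and $\|X''\|_F^2\le d\theta^2$.
\end{lemma}

{\it Proof.} See Appendix \ref{appA}. $\Box$

\subsection{Derive Coverage from Excitation}
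The effective rank takes the place of the Cayley--Hamilton theorem in the proof of Lemma \ref{L1}.

\begin{lemma}\label{L3}
Let Assumption \ref{A2} and \eqref{par} hold, and let $U$ have full row rank. Suppose that $\|\tilde\Xi_w\|_F\le\delta$ and
\[
\tilde X_0U^\dagger=Y'+Y'',\quad \operatorname{rank}Y'\le128m\tau\ell,\quad\|Y''\|\le\delta .
\]
Then the data are a $(\lambda,\epsilon)$-cover.
\end{lemma}

{\it Proof.} Since $P_0\succeq I$, one has $\|\Xi_w\|\le\delta\le\lambda$. Let $d=\operatorname{rank}Y'$ and
\[
T=\lceil2\tau\log(1/\delta)\rceil+1\le2.4\,\tau\log(1/\delta).
\]
Then $r^{T-1}\le\delta$ and $(d+1)T\le L$. The impulse response from $v$ to $z$ is $M_0=E$ and $M_i=\tilde C\tilde A^{i-1}\tilde B$ for $i\ge1$. It satisfies
\begin{equation}\label{markov}
\sum_{i\ge0}\|M_i\|\le3\tau\sqrt\kappa,\qquad\sum_{i\ge T}\|M_i\|\le0.4\sqrt\kappa\,\lambda .
\end{equation}
Put $\mathcal M=[M_0,\dots,M_{T-1}]$ and fix $y\in\mathbb R^{n+m}$.

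{\it 1) An adjoint identity.} For $q=(q_0,\dots,q_{L-1})\in\mathbb R^L$, set $p_L=0$ and define backwards
\[
\begin{aligned}
\eta_t&=\tilde B^Tp_{t+1}+q_tE^Ty,\\
p_t&=\tilde A^Tp_{t+1}+q_t\tilde C^Ty+\tilde K^T\eta_t .
\end{aligned}
\]
Both sequences are linear in $q$. Along any solution of \eqref{tilde},
\begin{multline*}
q_ty^Tz(t)+p_{t+1}^T\tilde x(t+1)\\
=p_t^T\tilde x(t)+\eta_t^Tu(t)+p_{t+1}^T\tilde w(t).
\end{multline*}
Summation over $0\le t<L$ gives
\begin{equation}\label{adj}
\sum_tq_ty^Tz(t)=p_0^T\tilde x(0)+\sum_t\big(\eta_t^Tu(t)+p_{t+1}^T\tilde w(t)\big).
\end{equation}
The recursion for $p$ and Young's convolution inequality give
\begin{equation}\label{pb}
\|p\|_2\le2\tau(\|q\|\|y\|+\|\eta\|_2).
\end{equation}

{\it 2) Application to the record.} The equation $p_0^TY'=0$ imposes at most $d$ linear conditions on $q$. Hence it has a solution with $\|q\|=1$ that is supported on the $d+1$ times $t_l=(l+1)T-1$, $0\le l\le d$. Fix this $q$. Apply \eqref{adj} to every window of the record and multiply by $U^\dagger$. Since $UU^\dagger=I$, the stacked vector $\eta$ satisfies
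\[
\eta^T=\sum_tq_ty^TZ_tU^\dagger-p_0^TY''-\sum_tp_{t+1}^T\tilde W_tU^\dagger .
\]
By Cauchy--Schwarz, $\|\eta\|_2\le\|\Xi_z^Ty\|+2\delta\|p\|_2$. Insert \eqref{pb} and use $4\tau\delta=0.8\lambda\le1/2$ to get
\begin{equation}\label{etab}
\|\eta\|_2\le2\|\Xi_z^Ty\|+1.6\lambda\|y\| .
\end{equation}

{\it 3) Application to a test trajectory.} Choose a unit vector $a=[a_0;\dots;a_{T-1}]$ with $y^T\mathcal Ma=\|\mathcal M^Ty\|$. Let $z'$ be the trajectory from rest driven by $v'(t_l-i)=q_{t_l}a_i$ for $0\le i<T$ and $0\le l\le d$, with $v'=0$ afterwards. Then $\|v'\|_2=1$ and
\[
z'(t_l)=q_{t_l}\mathcal Ma+\sum_{i\ge T}M_iv'(t_l-i).
\]
By \eqref{markov}, the left side of \eqref{adj} for $z'$ is at least $\|\mathcal M^Ty\|-0.4\sqrt\kappa\lambda\|y\|$. The right side is at most $\|\eta\|_2\|u'\|_2\le3\tau\sqrt\kappa\|\eta\|_2$. With \eqref{etab},
\[
\|\mathcal M^Ty\|\le6\tau\sqrt\kappa\,(\|\Xi_z^Ty\|+\lambda\|y\|).
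\]
As $y$ is arbitrary, $\mathcal M\mathcal M^T\preceq72\tau^2\kappa\lambda^2\Pi^{-1}$. Therefore $\|\Pi^{1/2}\mathcal M\|\le8.5\tau\sqrt\kappa\lambda$.

{\it 4) Conclusion.} Any trajectory from rest has the form $z(k)=\sum_iM_iv(k-i)$, where $v=[K_0\ I]z$ and so $\|v\|_2\le\sqrt\kappa\|z\|_2$. Splitting the sum at $i=T$ yields
\[
\begin{aligned}
\|\Pi^{1/2}z\|_2&\le(8.5\tau\sqrt T+0.4)\sqrt\kappa\lambda\|v\|_2\\
&\le9\tau\kappa\sqrt T\lambda\|z\|_2\le\epsilon\|z\|_2.\qquad\Box
\end{aligned}
\]

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} and \eqref{par} hold. If the record is $(L,\chi,\nu)$-exciting with
\begin{equation}\label{noise}
\nu\le\frac{\lambda}{5\tau\sqrt{\kappa L}},
\end{equation}
then the data \eqref{data} are a $(\lambda,\epsilon)$-cover.
\end{theorem}

{\it Proof.} Since $\|U^\dagger\|=1/s$, one has $\|\tilde\Xi_w\|_F^2\le\kappa L\nu^2\le\delta^2$. Lemma \ref{L2} applies with $\theta=\delta s$, because $L\ge8\tau$. Its logarithm is at most $\log(600\kappa\tau^3\chi^2/\lambda^2)\le4\ell$. Thus $\tilde X_0U^\dagger$ lies within $\delta$ of a matrix of rank at most $64m\tau\ell$. Apply Lemma \ref{L3}. $\Box$

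\begin{remark}
Like Lemma \ref{L1}, the theorem is deterministic and holds for all admissible plants at once. The input may come from any feedback law, and the disturbance may depend on the entire input sequence.
\end{remark}

\section{Off-Policy $\mathcal Q$-Learning Algorithm Design}\label{S4}
\subsection{Update the Gain and the Damping Matrix}
Consider an artificial system with state $\hat x$, inputs $(u,g)$, and
\begin{equation}\label{art}
\hat x(k+1)=\Xi_xg(k),\quad c(z,g)=\|z\|^2+\epsilon^{-1}\varrho(z,g)^2,
\end{equation}
where $z=[\hat x;u]$ and $c$ is the stage cost. It is defined by the data alone. A policy has the form $u=-K^j\hat x$, $g=G^jz$.

Put $\Gamma^j=\Xi_zG^j$. For exact data, \eqref{art} reads $\hat x(k+1)=[A\ B]\Gamma^jz(k)$. The artificial system of \cite{li} corresponds to $\Gamma^j=\gamma_jI$. Here $\Gamma^j$ may be singular, and the damping is paid for in the cost. The iteration starts from $K^0=0$ and $G^0=0$.

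{\it 1). Policy evaluation:} Solve
\begin{equation}\label{eval}
P^j=C^j+(F^j)^TP^jF^j,\qquad F^j=\Xi_xG^jS_{K^j},
\end{equation}
where $C^j$ is the symmetric matrix with $x^TC^jx=c(S_{K^j}x,G^jS_{K^j}x)$. In particular, $P^0=(1+\epsilon^{-1})I$.

{\it 2). Damping update:} Compute
\begin{equation}\label{damp}
\begin{aligned}
G^{j+1}&=(\Xi_z^T\Xi_z+\lambda^2I+\epsilon\,\Xi_x^TP^j\Xi_x)^{-1}\Xi_z^T,\\
H^{j+1}&=I+\epsilon^{-1}(I-\Gamma^{j+1}).
\end{aligned}
\end{equation}

{\it 3). Policy improvement:} Set
\begin{equation}\label{imp}
K^{j+1}=(H^{j+1}_{uu})^{-1}H^{j+1}_{ux}.
\end{equation}

Completing the square shows that $g=G^{j+1}z$ attains the minimum in
\begin{equation}\label{Q}
z^TH^{j+1}z=\min_g\{c(z,g)+\|\Xi_xg\|_{P^j}^2\}.
\end{equation}
Hence $I\preceq H^{j+1}\preceq(1+\epsilon^{-1})I$. Let $\mathcal T$ be the Bellman operator of \eqref{art}, defined by $x^T\mathcal T(P)x=\min_{u,g}\{c(z,g)+\|\Xi_xg\|_P^2\}$.

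\begin{lemma}\label{L4}
For any data and all $j\ge0$, $\rho(F^j)<1$ and $I\preceq P^j\preceq\mathcal T^j(P^0)$.
\end{lemma}

{\it Proof.} The argument is that of \cite{hewer}. The claim holds for $j=0$, since $F^0=0$. If it holds for $j$, then \eqref{imp} and \eqref{Q} give
\[
C^{j+1}+(F^{j+1})^TP^jF^{j+1}=\mathcal T(P^j)\preceq P^j .
\]
As $C^{j+1}\succeq I$, the matrix $F^{j+1}$ is Schur. Iterating the affine map on the left from $P^j$ gives a decreasing sequence with limit $P^{j+1}$. Thus $I\preceq P^{j+1}\preceq\mathcal T(P^j)$, and $\mathcal T$ is monotone. $\Box$

The matrices $H^j$ need not be close to $H^*$. The next theorem shows that a one-sided bound everywhere, together with accuracy along the optimal impulse response, is enough.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, and let the data be a $(\lambda,\epsilon)$-cover with $0<\epsilon\le1/3$. Suppose that $32\kappa^4\epsilon\log(1/\epsilon)\le\alpha\le1/2$. For every $j\ge2\kappa\log(2/\epsilon)$, the gain $K=K^j$ has the following properties.
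\begin{enumerate}
\item $\sum_{i\ge0}\|(K-K^*)A_*^iB\|\le\alpha$ and $\rho(A-BK)<1$.
\item $J_K(x)-J^*(x)\le4\kappa\alpha^2\big(J^-(x)+J^*(x)\big)$ for all $x$.
\item $J_K(x)\le65\kappa^4J^*(x)$ for all $x$.
\end{enumerate}
\end{theorem}

{\it Proof.} Since $\Theta z-\Xi_xg=\Theta(z-\Xi_zg)-\Xi_wg$,
\begin{equation}\label{err}
\|\Theta z-\Xi_xg\|\le\|\Theta z-\Xi_xg\|_{P^*}\le\sqrt{2\kappa}\,\varrho(z,g).
\end{equation}

{\it Lower bound on $H^j$.} Let $\beta=1-2\kappa^2\epsilon\in(0,1)$. By \eqref{err} and $\|\Theta z\|_{P^*}\le\sqrt\kappa\|z\|$,
\[
\|\Xi_xg\|_{P^*}^2\ge\|\Theta z\|_{P^*}^2-2\sqrt2\kappa\|z\|\varrho .
\]
Also $2\sqrt2\kappa\|z\|\varrho\le(1-\beta)\|z\|^2+\epsilon^{-1}\varrho^2$. Hence, for all $z=[x;u]$ and $g$,
\begin{equation}\label{pess}
c(z,g)+\beta\|\Xi_xg\|_{P^*}^2\ge\beta z^TH^*z\ge\beta x^TP^*x .
\end{equation}
Summing \eqref{pess} along the stable closed loop $F^{j-1}$ gives $P^{j-1}\succeq\beta P^*$. Then \eqref{Q} and \eqref{pess} give
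\[
D:=H^j-\beta H^*\succeq0 .
\]

{\it Upper bound on $H^j$.} Put $\Phi=S_*\Theta$, so that $z_t=\Phi^tz$ is the optimal continuation of $z$. One has
\begin{equation}\label{decay}
\Phi^TH^*\Phi=H^*-I\preceq e^{-1/\kappa}H^* .
\end{equation}
Thus $\sum_t\|z_t\|^2=z^TH^*z$, and $Y:=\sum_{t\ge0}(\Phi^t)^T\Pi\Phi^t\preceq H^*$.

By \eqref{Q} and Lemma \ref{L4}, $z^TH^jz$ is at most the cost of any $j$ steps of \eqref{art} that start at $z$, with terminal weight $P^0$. Use the inputs of $z_t$, and let $g_t$ minimize $\varrho(z_t,\cdot)$. The artificial state then differs from the state of $z_t$ by a vector $e_t$, where $e_0=0$ and $\|e_{t+1}\|^2\le2\kappa\|z_t\|_\Pi^2$ by \eqref{err}. These errors do not accumulate. The cost of step $t$ is at most
\begin{multline*}
(\|z_t\|+\|e_t\|)^2+\epsilon^{-1}(\|z_t\|_\Pi+\|e_t\|)^2\\
\le(1+\epsilon)\|z_t\|^2+\epsilon^{-1}(2\|z_t\|_\Pi^2+4\|e_t\|^2).
\end{multline*}
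The terminal cost is at most $4\epsilon^{-1}(\|z_j\|^2+\|e_j\|^2)$. By \eqref{decay} and the choice of $j$, $4\epsilon^{-1}\|z_j\|^2\le\epsilon z^TH^*z$. Adding up gives $H^j\preceq(1+2\epsilon)H^*+9\kappa\epsilon^{-1}Y$, so
\begin{equation}\label{D}
0\preceq D\preceq3\kappa^2\epsilon H^*+9\kappa\epsilon^{-1}Y .
\end{equation}

{\it Gain error.} For a unit vector $a\in\mathbb R^m$, the sequence $\Phi^tEa$ is a trajectory from rest with energy at most $\kappa$. By \eqref{cover} and \eqref{decay},
\[
\|\Phi^iEa\|_{H^*}^2\le\kappa e^{-i/\kappa},\quad
\|\Phi^iEa\|_Y^2\le\kappa\min\{\epsilon^2,e^{-i/\kappa}\}.
\]
Therefore \eqref{D} gives
\[
b_i:=\|D^{1/2}\Phi^iE\|\le\sqrt{8\kappa^3\epsilon}\,\min\{1,\epsilon^{-1}e^{-i/(2\kappa)}\}.
\]
Comparison with an integral bounds the sum of these minima over $i\ge1$ by $2\kappa\log(1/\epsilon)+2\kappa\le4\kappa\log(1/\epsilon)$.

Let $\Delta=K-K^*$. Since $E^TH^*S_*=0$, one has $H^j_{uu}\Delta=E^TH^jS_*=E^TDS_*$. As $H^j_{uu}\succeq I$,
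\begin{equation}\label{gain}
\|\Delta x\|\le b_0\|D^{1/2}S_*x\| .
\end{equation}
Because $S_*A_*^iB=\Phi^{i+1}E$, it follows that
\[
\sum_{i\ge0}\|\Delta A_*^iB\|\le b_0\sum_{i\ge1}b_i\le32\kappa^4\epsilon\log(1/\epsilon)\le\alpha .
\]

{\it Stability and cost.} Now put $v=u+K^*x$. Every undisturbed trajectory satisfies $x(k+1)=A_*x(k)+Bv(k)$ and
\begin{equation}\label{square}
\|v(k)\|_{H^*_{uu}}^2=\|z(k)\|^2+J^*(x(k+1))-J^*(x(k)).
\end{equation}
Under the gain $K$ and from the initial state $x$,
\[
v(k)=-f(k)-\sum_{i<k}\Delta A_*^iBv(k-1-i),\quad f(k)=\Delta A_*^kx .
\]
Young's inequality on finite horizons and $\alpha\le1/2$ give $\|v\|_2\le2\|f\|_2<\infty$. So $x(k)\to0$ for every $x$, which completes 1). Summing \eqref{square} gives
\begin{equation}\label{excess}
J_K(x)-J^*(x)\le\kappa\|v\|_2^2\le4\kappa\|f\|_2^2 .
\end{equation}

Suppose that a trajectory from rest reaches $x$ at cost $J'$, and let $v'$ be its $v$-sequence. By \eqref{square}, $\|v'\|_2^2\le J'+J^*(x)$. The sequence $f$ is a tail of the convolution of $v'$ with $(\Delta A_*^iB)_{i\ge0}$, so $\|f\|_2\le\alpha\|v'\|_2$. With \eqref{excess}, this proves 2).

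Finally, $D\preceq2\epsilon^{-1}I$ and \eqref{gain} give $\|\Delta x\|^2\le16\kappa^3\|S_*x\|^2$. Hence $\|f\|_2^2\le16\kappa^3J^*(x)$, and \eqref{excess} proves 3). $\Box$

\subsection{The Overall Stabilizing Off-Policy Algorithm}
From now on, $\lambda\in(0,1/2]$ is chosen so that
\begin{equation}\label{alpha}
\alpha:=448\kappa^5\tau^{3/2}\lambda\log^{3/2}(5\tau/\lambda)\le1/2 .
\end{equation}
For example, $\lambda=c\kappa^{-8}$ suffices for a small absolute constant $c$.

\begin{algorithm}[!h]
\caption{Off-Policy $\mathcal Q$-Learning with a Damping Matrix}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} Choose the parameters by \eqref{par} and \eqref{alpha}. Form $\Xi_z$ and $\Xi_x$ by \eqref{data}. Set $K^0\leftarrow0$, $G^0\leftarrow0$, $j\leftarrow0$.
\REPEAT
\STATE Solve \eqref{eval} for $P^j$.
\STATE Compute $G^{j+1}$, $H^{j+1}$ and $K^{j+1}$ by \eqref{damp} and \eqref{imp}.
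\STATE $j\leftarrow j+1$.
\UNTIL{$j\ge2\kappa\log(2/\epsilon)$.}
\STATE {\bf Return:} $K^j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2}, \eqref{par} and \eqref{alpha} hold. For every $n$ and every $(L,\chi,\nu)$-exciting record satisfying \eqref{noise}, Algorithm \ref{alg} returns a stabilizing gain with properties 1)--3) of Theorem \ref{T2}.
\end{theorem}

{\it Proof.} The data are a cover by Theorem \ref{T1}. One has $\alpha=32\kappa^4\epsilon\log(1/\delta)$ and $\delta\le\epsilon\le\alpha/32$. Hence Theorem \ref{T2} applies. $\Box$

\begin{remark}\label{R4}
For stabilization alone, take $\lambda=c\kappa^{-8}$ and the smallest admissible $L$. The required order is then $O(m\tau^2\log^2(\kappa\chi))$, and the algorithm performs $O(\kappa\log\kappa)$ iterations. It needs no search for an initial damping coefficient and no step-size rule.
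\end{remark}

\subsection{Use Random Probing Against Large Disturbances}
Let the entries $u_i(k)$ be independent with
\begin{equation}\label{white}
\mathbb Eu_i(k)=0,\quad\mathbb Eu_i(k)^2=\sigma^2>0,\quad|u_i(k)|\le2\sigma .
\end{equation}
Uniform probing on a symmetric interval is an example.

\begin{lemma}\label{L5}
Let \eqref{white} hold, $p\in(0,1)$ and $N\ge2048\,mL\log^2(8mL/p)$. Let $F_1$, $F_2$ be fixed matrices with $N-L+1$ columns. With probability at least $1-p$, $s^2\ge N\sigma^2/16$ and
\[
\|F_iU^\dagger\|_F^2\le\frac{2048\,mL\log(6/p)}{N^2\sigma^2}\|F_i\|_F^2,\quad i=1,2 .
\]
\end{lemma}

{\it Proof.} See Appendix \ref{appB}. $\Box$

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} and \eqref{white} hold. Fix $x(0)$, and let $w$ be independent of $u$ with $\|w\|_2^2\le N\bar w^2$. Choose the parameters by \eqref{par} and \eqref{alpha} with $\chi=8\sqrt m+4\|x(0)\|/\sigma$. If $p\in(0,1)$ and
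\begin{equation}\label{N}
\begin{aligned}
N\ge{}&2048\,mL\log^2\frac{8mL}{p}\\
&+51200\,\frac{m\kappa\tau^2L^2\bar w^2}{\lambda^2\sigma^2}\log\frac6p,
\end{aligned}
\end{equation}
then, with probability at least $1-p$, Algorithm \ref{alg} returns a stabilizing gain with properties 1)--3) of Theorem \ref{T2}.
\end{theorem}

{\it Proof.} Condition on $w$. Write $\tilde X_0=\tilde X_0^u+\tilde X_0^w$, where the first term is the response to $x(0)$ and $u$, and the second is the response to $w$.

Apply Lemma \ref{L2} to the second response with $\theta^2=8\tau\kappa\|w\|_2^2$; this response vanishes if $w=0$. Then $\tilde X_0^w$ is a matrix of rank at most $64m\tau\ell$ plus a matrix $F_1$ with
\[
\|F_1\|_F^2\le512\,m\tau^2\ell\kappa\|w\|_2^2\le\kappa LN\bar w^2 .
\]
The matrix $F_2=[\tilde W_0;\dots;\tilde W_{L-1}]$ also satisfies $\|F_2\|_F^2\le\kappa LN\bar w^2$. Neither matrix depends on $u$. On the event of Lemma \ref{L5}, condition \eqref{N} gives $\|F_1U^\dagger\|_F\le\delta$ and $\|\tilde\Xi_w\|_F=\|F_2U^\dagger\|_F\le\delta$.

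On the same event, $\|x(0)\|^2+\|u\|_2^2\le\chi^2s^2$. As in the proof of Theorem \ref{T1}, apply Lemma \ref{L2} to the undisturbed response, now with $\theta=\delta s/2$. Its logarithm is at most $\log(2400\kappa\tau^3\chi^2/\lambda^2)$, which is at most $4\ell$ because $\lambda\le1/2$. So $\tilde X_0^uU^\dagger$ lies within $\delta/2$ of a matrix of rank at most $64m\tau\ell$.

It remains to combine the two remainders. The rank obtained for $\tilde X_0^w$ is in fact at most $16m\tau\log(12\tau\kappa)\le32m\tau\ell$. Since $\|F_1U^\dagger\|_F\le\delta$, at most four singular values of $F_1U^\dagger$ exceed $\delta/2$. Moving them into the low-rank part shows that $\tilde X_0U^\dagger$ lies within $\delta$ of a matrix of rank at most $96m\tau\ell+4\le128m\tau\ell$. Lemma \ref{L3} gives a cover, and Theorem \ref{T2} applies as in Theorem \ref{T3}. $\Box$

\begin{remark}
For $\varepsilon\in(0,1]$, choose $\lambda$ so that $4\kappa\alpha^2=\varepsilon$. Then $J_K-J^*\le\varepsilon(J^-+J^*)$ is obtained from
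\[
N=\tilde O\Big(m^2\tau^2+\frac{m^3\kappa^{12}\tau^9\bar w^2}{\sigma^2\varepsilon}\Big)
\]
samples. The disturbance may be biased and colored. Note that $\bar w^2$ is its total power over all coordinates. For a fixed controllable plant $J^-$ is finite, so the excess cost is $\tilde O(1/N)$ at every state. This includes plants whose unstable eigenvalues have several eigenvectors.
\end{remark}

\section{Necessary Order of Excitation}\label{S5}
The order in \eqref{par} is the product of an effective rank, about $m\tau$, and a settling time, about $\tau$. Both factors are needed.

\begin{theorem}\label{T5}
There are absolute constants $c,C>0$ such that the following holds. Let $m\ge2$ and $h\ge1$ be integers, let $\kappa\ge\tau\ge Ch^2$, and let $1\le L\le cm\tau^2/h^3$. Then there are two plants of a common dimension that satisfy Assumptions \ref{A1} and \ref{A2}, and one infinite record with $x(0)=0$, such that:
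\begin{enumerate}
\item For all large $N$, the first $N$ steps form an $(L,6m,6\sqrt m\,2^{-h})$-exciting record of each plant.
\item No gain stabilizes both plants.
\end{enumerate}
\end{theorem}

{\it Proof.} The plants contain an integrator of unknown sign. The record hides it by cancelling its input in a narrow frequency band, through a delay that is too long to be seen in windows of length $L$.

{\it 1) The plants.} Let $b\ge\max\{8h,1200\}$ be an integer, $r=e^{-1/b}$ and $a=r^{2h}$. With $\zeta$ denoting the unit delay, define
\[
\begin{gathered}
\Psi=\zeta\Big(\frac{\zeta-a}{1-a\zeta}\Big)^b,\qquad
\gamma=\Big(\frac{1-a\zeta}{1-ar^2\zeta}\Big)^b,\\
\phi=\Big(\frac{1-a}{1-a\zeta}\Big)^h .
\end{gathered}
\]
Their poles lie outside $|\zeta|\le1/r$. On the circle $|\zeta|=1/r$, one has $|\zeta-a|=r^{-1}|1-ar^2\zeta|$ and $|\zeta-a|\ge|1-a\zeta|$. Hence $|\gamma|\le e$ and $|\gamma\Psi|\le3$ there. Also $q:=(1-a)/(1-a/r)\le2h/(2h-1)$, so the mean of $|\phi|^2$ on that circle is at most
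\[
q^{2h-2}\frac{(1-a)^2}{1-a^2/r^2}\le q^{2h-1}(1-a)\le\frac{6h}{b}.
\]

Define transfer matrices $u=F_uv$ and $y=F_yv$, with $v_{m+1}=0$, by
\[
\begin{gathered}
u_1=v_1,\qquad u_i=\gamma v_i-\gamma\Psi v_{i+1}\quad(2\le i\le m),\\
y=\phi\,(v_1-\gamma\Psi v_2).
\end{gathered}
\]
Then $F_u(0)=I$, the first entry of $F_y(1)$ is $1$, and telescoping gives
\begin{equation}\label{y}
y=\phi\Big(u_1-\sum_{i=2}^m\Psi^{i-1}u_i\Big).
\end{equation}
On $|\zeta|=1/r$, $\|F_u\|\le6$ and the mean of $\|F_y\|^2$ is at most $\omega^2$, where $\omega=8\sqrt{h/b}$.

Take a minimal realization of $[F_u;F_y](\zeta/r)$ whose controllability Gramian is $I$, and multiply its state and input matrices by $r$. This realizes $[F_u;F_y]$ as
\begin{equation}\label{real}
\begin{gathered}
\bar x(k+1)=\bar A\bar x(k)+\bar Bv(k),\\
u=C_u\bar x+v,\qquad y=C_y\bar x+D_yv .
\end{gathered}
\end{equation}
Here $\|[\bar A\ \bar B]\|=r$, and Parseval's identity gives $\|C_u\|\le6$ and $\|[C_y\ D_y]\|\le\omega$. The two plants have state $[\bar x;\xi]$ and input $u$. They consist of \eqref{real} with $v=u-C_u\bar x$, together with
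\begin{equation}\label{int}
\xi(k+1)=\xi(k)\pm y(k)/(b\omega).
\end{equation}

{\it 2) Their cost.} The plants differ only by the change of variable $\xi\to-\xi$, so take the plus sign. Let $f=C_y(I-\bar A)^{-1}/(b\omega)$ and $\hat\xi=\xi+f\bar x$. Then $\|f\|\le2$ and
\[
\hat\xi(k+1)=\hat\xi(k)+F_y(1)v(k)/(b\omega).
\]
The feedback $v=[-\omega\hat\xi;0;\dots;0]$ gives $\hat\xi(k+1)=(1-1/b)\hat\xi(k)$. From a unit initial state, $\|\hat\xi\|_2^2\le9b$ and $\|v\|_2^2\le576h$. Summing $\|\bar x(k+1)\|^2\le r^2(\|\bar x(k)\|^2+\|v(k)\|^2)$ gives $\|\bar x\|_2^2\le2b(1+576h)$.

Since $u=C_u\bar x+v$ and $\xi=\hat\xi-f\bar x$, the total cost is $O(bh)$. The norm of $\Theta$ is bounded by an absolute constant. Hence $H^*\preceq C_0bhI$ for an absolute constant $C_0$. Choose $b=\lfloor\tau/(C_0h)\rfloor$, which is admissible when $C$ is large. Then $H^*\preceq\tau I$, and both assumptions hold by Remark \ref{R1}. For small $c$, one also has $L\le mb^2/(4160h)$.

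{\it 3) No common gain.} By \eqref{int}, for any $K$ the two matrices $I-A+BK$ have opposite last rows and agree elsewhere. Their determinants are therefore opposite. A real Schur matrix $F$ has $\det(I-F)>0$, which proves statement 2).

{\it 4) The record.} Let $n_1,\dots,n_m$ be independent two-sided standard Gaussian white sequences. Let $\Omega$ be the ideal filter that removes the frequencies $|\theta|\le4(1-a)$ and passes the others. Put
\begin{equation}\label{input}
u_1=\Omega n_1+\sum_{i=2}^m\Psi^{i-1}n_i,\qquad u_i=n_i\quad(i\ge2).
\end{equation}
Apply this input from time zero with $\bar x(0)=0$, and record $\xi\equiv0$. This is a record of either plant, with disturbance $w=[0;\mp y/(b\omega)]$, where $b\omega\ge1$.

The filters in \eqref{y} are stable. So $y$ equals $\phi\Omega n_1$ up to a transient that is almost surely square-summable. On the passband of $\Omega$, since $a\ge3/4$,
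\[
|1-ae^{\mathrm i\theta}|^2=(1-a)^2+4a\sin^2(\theta/2)\ge4(1-a)^2,
\]
and hence $|\phi|\le2^{-h}$. As $\Psi$ is all-pass, $\mathbb E\|u(k)\|^2\le2m-1$. Appendix \ref{appC} shows that the covariance of an input window is at least $I/(16m)$.

Stationary Gaussian sequences with a spectral density are ergodic. Thus almost every realization satisfies, for all large $N$,
\[
s^2\ge\frac N{17m},\quad\|u\|_2^2\le2mN,\quad\|w\|_2^2\le2N4^{-h}.
\]
Any such realization proves statement 1). $\Box$

\begin{remark}
Any method, even a randomized one, fails on one of the two plants with probability at least $1/2$, however long the record is. Take $\chi=6m$ and let $h$ be a large multiple of $\log(m\kappa)$. The disturbance is then below any prescribed inverse polynomial in $m\kappa$, including the tolerance \eqref{noise} for the parameters of Remark \ref{R4}. For $m\ge2$ and $\tau\ge C'\log^2(m\kappa)$, the order that guarantees stabilization at this tolerance therefore lies between constant multiples of
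\[
m\tau^2/\log^3(m\kappa)\quad\text{and}\quad m\tau^2\log^2(m\kappa).
\]
\end{remark}

\section{Example}\label{S6}
The example is analytical. Consider all plants $A=S+BF$ with $\|S\|\le1/2$, $\|B\|\le1$ and $\|F\|\le2$, where the three matrices are unknown. The gain $F$ gives $P^*\preceq(20/3)I$, and $\|\Theta\|^2\le7.25$. So Assumption \ref{A1} holds with $\kappa=50$. Assumption \ref{A2} holds with $\tau=2$, $K_0=F$ and $P_0=5I$.

One member, with blocks $x_i\in\mathbb R^2$ and even $n\ge6$, is
\[
\begin{aligned}
x_1(k+1)&=2x_1(k)+u(k),\\
x_i(k+1)&=\tfrac12x_{i-1}(k),\qquad2\le i\le n/2 .
\end{aligned}
\]
It is controllable and its minimal polynomial has degree $n/2$. Hence the data requirements of \cite{li,lopez,yu,informativity,shakouri} all grow with $n$. It is not diagonalizable and its eigenvalue $2$ has two independent eigenvectors, so the theorems of \cite{hu,zhang24} do not apply. For fixed $m$, Theorems \ref{T3} and \ref{T4} give one order of excitation and one record length for the whole family, given the initial-state bound, the signal levels and the confidence. With the constants proved here, these improve on the classical counts only for very large $n$.

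\section{Conclusion}\label{S7}
For plants with a known bound on the optimal $\mathcal Q$-function, off-policy stabilization needs neither an initial stabilizing gain nor data of full rank. Under small disturbances, excitation of order $\tilde O(m\tau^2)$ takes the place of the classical order $n+1$, and a damping matrix turns the record into a stabilizing gain with small excess cost at cheaply reachable states.

The lower bound uses at least two inputs and a small nonzero disturbance. The sharp order for one input, or for exact data, remains open. The analysis also assumes exact arithmetic, which matters when a long open-loop record grows exponentially.

\appendices
\section{Proof of Lemma \ref{L2}}\label{appA}
Scale the trajectory so that $\theta=1$. Let $X$, $V$ and $W$ have columns $\tilde x(k)$, $u(k)$ and $\tilde w(k)$ for $0\le k<N$, and let $X_+$ have columns $\tilde x(k+1)$. By \eqref{tilde},
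\[
X_+=\tilde AX+\tilde B\tilde KX+\tilde BV+W .
\]
Put $\beta=1-1/(2\tau)\ge3/4$. Use $\|a+b\|^2\le(1+\frac1{2\tau})\|a\|^2+(1+2\tau)\|b\|^2$ and $3(1+2\tau)\le8\tau$ to obtain
\begin{multline*}
X_+^TX_+\preceq\beta X^TX+8\tau\kappa X^T\tilde K^T\tilde KX\\
+8\tau\kappa V^TV+8\tau W^TW .
\end{multline*}

Add the last three terms to $I+\beta X^TX$ one at a time, using
\[
\det(G+Y^TY)=\det G\,\det(I+YG^{-1}Y^T).
\]
Since $X(I+\beta X^TX)^{-1}X^T\preceq\beta^{-1}I$ and $\tilde K$ has $m$ rows, the first term raises the log-determinant by at most $m\log(1+11\tau\kappa)$. This bound does not depend on the size of $X$. The second term raises it by at most $m\log(1+8\tau\kappa\|u\|_2^2)$. The third raises it by at most $8\tau\|W\|_F^2\le1$.

Moreover, $XX^T\preceq X_+X_+^T+\tilde x(0)\tilde x(0)^T$. So $\log\det(I+X^TX)$ exceeds $\log\det(I+X_+^TX_+)$ by at most $\log(1+\kappa\|x(0)\|^2)$. With $\Lambda$ denoting the logarithm in the definition of $d$, these four bounds give
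\[
\log\frac{\det(I+X^TX)}{\det(I+\beta X^TX)}\le(2m+2)\Lambda\le4m\Lambda .
\]
If $\sigma_i$ are the singular values of $X$, the left side equals
\[
-\sum_i\log\Big(1-\frac{\sigma_i^2}{2\tau(1+\sigma_i^2)}\Big)\ge\frac1{4\tau}\sum_i\min\{1,\sigma_i^2\}.
\]
Hence $\sum_i\min\{1,\sigma_i^2\}\le d$. Split the singular value decomposition of $X$ at the level $1$, and keep the first $N-L+1$ columns. $\Box$

\section{Proof of Lemma \ref{L5}}\label{appB}
Two published inequalities are used. If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le c_i$, then \cite[Theorem 3.5]{pinelis}
\begin{equation}\label{pin}
\Pr\Big\{\Big\|\sum_i\xi_i\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).
\end{equation}
If $0\preceq S_l\preceq RI$ are independent $d\times d$ matrices with $\sum_l\mathbb ES_l\succeq\mu I$, then $\sum_lS_l\succeq\mu I/2$ except with probability at most $d\,e^{-\mu/(8R)}$ \cite[Theorem 1.1]{tropp}.

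Cut the input into $\lfloor N/(2L)\rfloor\ge N/(4L)$ disjoint blocks of length $2L$. Let $S_l$ be the sum of the outer products of the first $L$ windows of block $l$. These matrices are independent, and
\[
UU^T\succeq\sum_lS_l,\quad\mathbb ES_l=L\sigma^2I,\quad\|S_l\|\le4mL^2\sigma^2 .
\]
The $L\times L$ Hankel matrix of one channel is a submatrix of a permuted circulant of size $2L$. Its norm is thus at most the largest modulus of the $2L$ discrete Fourier coefficients of that channel. Also, $\|S_l\|$ is at most the sum of the $m$ squared norms.

Let $R=32mL\sigma^2\log(8mL)$. By \eqref{pin} and a union bound, $\Pr\{\|S_l\|>R\}\le1/(16mL)$. Replacing $S_l$ by zero on that event leaves a mean of at least $L\sigma^2I/2$. The matrix inequality with $\mu=N\sigma^2/8$ then gives $s^2\ge N\sigma^2/16$, except with probability at most
\[
mL\exp\Big(-\frac{N}{2048\,mL\log(8mL)}\Big)\le\frac p3 .
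\]

For a fixed $F$, the matrix $FU^T$ is a linear combination of the variables $u_i(k)$. The squared Frobenius norms of its coefficients sum to $mL\|F\|_F^2$. By \eqref{pin},
\[
\|FU^T\|_F^2\le8\sigma^2mL\log(6/p)\|F\|_F^2
\]
except with probability at most $p/3$. Apply this to $F_1$ and $F_2$, and use $\|FU^\dagger\|_F\le\|FU^T\|_F/s^2$. $\Box$

\section{Excitation of the Input \eqref{input}}\label{appC}
Identify $\eta\in\mathbb R^{mL}$ with polynomials $\eta_1,\dots,\eta_m$ in $\zeta$ of degree less than $L$. Norms and inner products below are those of $L^2$ on the unit circle with normalized measure. The corresponding linear functional of an input window has variance
\[
V=\|\Omega\eta_1\|^2+\sum_{i=2}^m\|\eta_i+\Psi^{i-1}\eta_1\|^2 .
\]
It must be shown that $\|\eta\|^2\le16mV$. Since $\|\eta_i\|\le\|\eta_1\|+\sqrt V$, it suffices to prove $\|\eta_1\|\le3\sqrt V$.

Put $\vartheta=1-a\le2h/b\le1/4$, and write $\Psi(e^{\mathrm i\theta})^{m-1}=e^{\mathrm i\varphi(\theta)}$. Then
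\[
\varphi'=(m-1)\Big(1+b\,\frac{1-a^2}{|1-ae^{\mathrm i\theta}|^2}\Big),\qquad|\varphi''|\le\frac2\vartheta\varphi' .
\]
For $|\theta|\le8\vartheta$ one has $|1-ae^{\mathrm i\theta}|^2\le65\vartheta^2$, so
\[
\varphi'\ge\varphi_0:=\frac{(m-1)b}{65\vartheta}\ge\frac{mb^2}{260h}\ge16L .
\]
Let $\psi$ be the piecewise linear function that equals $1$ for $|\theta|\le4\vartheta$ and $0$ for $|\theta|\ge8\vartheta$. Integrate by parts once, and use $\|d\eta_i/d\theta\|\le L\|\eta_i\|$ and $b\ge1200$. This gives
\[
\begin{aligned}
|\langle\psi e^{\mathrm i\varphi}\eta_1,\eta_m\rangle|
&\le\frac1{2\pi}\int\Big|\Big(\frac{\psi\eta_1\bar\eta_m}{\varphi'}\Big)'\Big|\,d\theta\\
&\le\frac{2L+9/(4\vartheta)}{\varphi_0}\|\eta_1\|\|\eta_m\|\\
&\le\tfrac14\|\eta_1\|\|\eta_m\| .
\end{aligned}
\]
Therefore
\[
\begin{aligned}
\|\eta_1\|^2&\le\|\Omega\eta_1\|^2+\langle\psi e^{\mathrm i\varphi}\eta_1,(\eta_m+e^{\mathrm i\varphi}\eta_1)-\eta_m\rangle\\
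&\le V+\|\eta_1\|\sqrt V+\tfrac14\|\eta_1\|(\|\eta_1\|+\sqrt V).
\end{aligned}
\]
This quadratic inequality implies $\|\eta_1\|\le3\sqrt V$. $\Box$

\end{document}
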